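\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pd}{\mathcal{P}_\delta}
\newcommand{\Vd}{\mathcal{V}_\delta}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Rhat}{\widehat{R}}

\title{The Price of a Single Draw:\\ Estimating the Regret of a Binary Decision}
\author{Claude}
\date{Autonomous unpublished manuscript}

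\begin{document}
\maketitle

\begin{abstract}
A model trained on random labels might have made different predictions had the labels come out differently. The variance of a prediction over redraws of the labels is called its \emph{regret}, and it usually has to be estimated from the one draw that was observed. We determine how well this can be done in the worst case for binary decisions, when the $n$ labels are independent and their probabilities are bounded away from $0$ and $1$. For every decision rule, we give a nonnegative estimator whose mean lies between the regret and $\widetilde O(n^{1/4})$ times the regret, up to an additive term that can be any inverse polynomial. It uses polynomially many retrainings in expectation. We construct a rule for which no nonnegative estimator improves this factor by more than logarithms, even with full knowledge of the rule and unlimited computation. For a second rule, no test can distinguish regret $\exp(-n^{c})$ from nearly maximal regret. We also find, up to logarithms, how often abstention can catch an arbitrary decision when a random fraction of individuals is labeled twice. For predicted probabilities, the exponent $1/4$ remains optimal for mean absolute difference; for their variance, we show only that the exponent lies between $1/4$ and $1/2$.
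\end{abstract}

\section{Introduction}

In lending and clinical prognosis, training labels record outcomes that could have gone the other way. A second draw of those outcomes would give an equally legitimate dataset, and a model fit to it might deny a loan that the first model approved. George, Needell, and Ustun~\cite{GNU} call this effect \emph{observational multiplicity}. They measure it by the \emph{regret} of an individual, which is the variance of that individual's prediction when the labels are redrawn and the features are held fixed. They propose to use regret for abstention and data collection.

These uses require an estimate of regret. Two draws of the labels would give an unbiased one, namely half the squared difference between the two predictions. A practitioner has one draw. George et al.\ simulate further draws from the fitted model, analyze the result for logistic regression, and note that they have no guarantee for general learners. This leaves a basic question open: how much does one draw of the labels reveal about regret?

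There are reasons to expect that it reveals a great deal. The learner is ours, so we can rerun it on any labels we like. Moreover, if each label is an unknown bit flipped with a known probability, then regret is identifiable and has an exactly unbiased estimator. We show that even in this setting a single draw can fail to distinguish a nearly certain decision from a coin flip. Some information always survives, and we measure how much.

\paragraph{Contributions} Throughout, the labels are independent, with probabilities in $[\delta,1-\delta]$ for a fixed $\delta\in(0,1/2)$.
\begin{enumerate}
\item We consider nonnegative estimators that never understate, in expectation, the regret of a binary decision. The best worst-case factor by which they overstate it is $n^{1/4}$, up to logarithms and an inverse-polynomial additive term (Theorem~\ref{thm:main}). The upper bound treats the learner as a black box. The lower bound holds when the learner is known and computation is free.
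\item We construct a decision rule for which no estimator of any kind has asymptotically smaller worst-case error than a constant guess (Theorem~\ref{thm:impossible}). The same holds, at a slower rate, for a two-level majority vote under a logistic model (Proposition~\ref{prop:vote}).
\item We consider abstention rules that abstain with probability at most the regret plus $1/n$. If a random fraction $\rho$ of individuals is labeled twice, their best worst-case rate of catching high-regret decisions is $\max\{\sqrt\rho,n^{-1/4}\}$, up to logarithms (Theorem~\ref{thm:relabel}).
\end{enumerate}

\paragraph{Related Work} Regret belongs to a line of work on conflicting predictions~\cite{MCU}. It has been studied under label noise by Nagaraj et al.~\cite{NLCU}, and Cooper et al.~\cite{Cooper} use the variance of a binary decision to guide abstention.

The standard assumption-free bounds on variance are jackknives, which are conservative by the Efron--Stein inequality~\cite{ES}. Park and Wager~\cite{PW} recently gave a general family of conservative black-box jackknives that mask random subsets of the inputs. The one-label jackknife can overstate regret by a factor of order $n$. We show that masking about $\sqrt n$ labels reduces this to about $\sqrt n$, and that a different estimator reaches $n^{1/4}$ for decisions. We know of no earlier lower bound on this factor that grows with $n$ and applies to all nonnegative estimators.

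The closest hardness results are those of Kim and Barber~\cite{KB} and Luo and Barber~\cite{LB}, who limit the power of black-box tests of algorithmic stability. Their bounds exploit behavior of the algorithm on inputs that the tester never tries. Our lower bounds hold for one fixed algorithm whose behavior on every input is known.

Our proofs build on several earlier ideas. The lower bound uses soft covering by random codes~\cite{Wyner,HV}. The idea of turning noise on single bits into erasures of whole strings appears in cryptography over one-way noisy channels~\cite{A20,A21}. We combine it with Talagrand's random DNF~\cite{Tal96}, familiar from property testing~\cite{BB}, and a second-moment argument for hiding a planted set~\cite{ABDL}. The upper bound rests on an isoperimetric inequality related to Talagrand's inequality~\cite{Tal93}, its robust form~\cite{KMS}, and Bourgain's bound on noise sensitivity~\cite{Bourgain}. We prove it by the random-restriction method of Eldan et al.~\cite{EKLM}.

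\paragraph{Organization} Section~\ref{sec:problem} sets up the problem and gives our estimator. Section~\ref{sec:results} states the main results, and Section~\ref{sec:use} applies them to abstention and data collection. All proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} describes what remains open.

\section{Problem Statement}\label{sec:problem}

Fix the features of $n$ training examples, an individual of interest, and a learning procedure together with its random seed. The individual's prediction is then a function $f:\{0,1\}^n\to[0,1]$ of the training labels. Conversely, when the feature vectors are distinct, every such function arises from a learner that ignores the order of the examples. We call $f$ a \emph{decision rule} if it takes values in $\{0,1\}$, as it does when a risk score is compared with a threshold.

The labels $Y=(Y_1,\dots,Y_n)$ are independent, with $Y_i\sim\Bern(p_i)$ for an unknown vector $p$. We write $P_p$ and $\E_p$ for probability and expectation.

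\begin{definition}[George et al.~\cite{GNU}]
The \emph{regret} of $f$ at $p$ is $R_p(f)=\Var_p f(Y)$.
\end{definition}

For a decision rule, $R_p(f)$ is half the probability that two independent draws lead to different decisions. It equals $0$ for a certain decision and $1/4$ for a coin flip.

\subsection{On Identifiability}

Fix $\delta\in(0,1/2)$, and let
\[
\Pd=[\delta,1-\delta]^n,\qquad \Vd=\{\delta,1-\delta\}^n .
\]
The smaller class $\Vd$ is the model of uniform label noise, in which each label is an unknown bit flipped with probability $\delta$.

\begin{remark}
Some lower bound on the label noise is necessary.
\end{remark}
If $p$ is chosen uniformly from $\{0,1\}^n$, then $Y$ is uniform and every regret is $0$. If $p=(1/2,\dots,1/2)$, then $Y$ is again uniform, and the rule $f(y)=y_1$ has regret $1/4$. Restricting to $\Pd$ excludes this example.

\begin{remark}\label{rem:unbiased}
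On $\Vd$, every regret has an exactly unbiased estimator.
\end{remark}
The matrix $(P_p(y))$, indexed by $p\in\Vd$ and $y\in\{0,1\}^n$, is a tensor power of an invertible $2\times2$ matrix. Hence every function of $p\in\Vd$ is the mean of some statistic. That statistic may be negative and exponentially large. Our main lower bounds hold on $\Vd$, so they do not come from a failure of identifiability.

\subsection{Estimating Regret}

An \emph{estimator} is any function of $Y$ and of independent randomness. It may depend on $f$, $n$, and $\delta$ in any way. This includes the resampling procedure of~\cite{GNU} and all bootstraps and jackknives. Since regret is used as a safety measure, we ask for estimators that err upward.

\begin{definition}
An estimator $\Rhat$ has \emph{overhead $\kappa$ at resolution $\epsilon$} on a class $\mathcal P$ if $\Rhat\ge0$ and
\[
R_p(f)\;\le\;\E_p\Rhat\;\le\;\kappa\,\bigl(R_p(f)+\epsilon\bigr)\qquad\text{for all }p\in\mathcal P .
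\]
\end{definition}

For example, let $Y^{\oplus i}$ be $Y$ with label $i$ flipped. The jackknife $\frac14\sum_i(f(Y)-f(Y^{\oplus i}))^2$ satisfies the first inequality. When $f$ is parity it equals $n/4$, so its overhead can be of order $n$.

\paragraph{Procedure} The \emph{boundary graph} of a decision rule has vertex set $\{0,1\}^n$. It joins two label vectors when they differ in one label and lead to different decisions. Fix a maximal matching in this graph, independently of $Y$, and let $\cC$ be the set of matched vertices. Algorithm~\ref{alg} raises a flag if $Y\in\cC$, or if overwriting about $\sqrt n$ random labels changes the decision.

\begin{algorithm}[ht]
\caption{Conservative estimate of the regret of a decision}\label{alg}
\begin{algorithmic}
\Require labels $Y$, decision rule $f$, noise bound $\delta$, resolution $\epsilon\in(0,1]$
\State $\lambda\gets\log(3/\epsilon)$ and $s\gets\delta/\sqrt{n\lambda}$
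\State $Z\gets Y$ with each label independently replaced by a fair coin with probability $s$
\State $\Phi\gets\ind\bigl(Y\in\cC\text{ or }f(Z)\ne f(Y)\bigr)$ \Comment{Flag}
\Ensure $\Rhat=4(\lambda\Phi+\epsilon)/\sqrt s$
\end{algorithmic}
\end{algorithm}

The matching does not have to be built in full. Ghaffari~\cite[Theorem~1.1]{Ghaffari} gives a randomized local algorithm for graphs of maximum degree $\Delta$. It defines a maximal independent set and decides the membership of any given vertex with $\mathrm{poly}(\Delta)$ adjacency queries in expectation. Apply it to the line graph of the boundary graph, where $\Delta\le2n$ and an adjacency query costs $O(n)$ evaluations of $f$. Asking about the at most $n$ edges at $Y$ decides whether $Y\in\cC$ with $\mathrm{poly}(n)$ retrainings in expectation.

\section{Theoretical Results}\label{sec:results}

Logarithms are natural. Unspecified constants, and the meaning of ``sufficiently large,'' depend only on $\delta$.

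\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] For every $n$, every $\epsilon\in(0,1]$, and every decision rule, Algorithm~\ref{alg} has overhead
\[
24\,\delta^{-3/2}\,n^{1/4}\log^{5/4}(3/\epsilon)
\]
at resolution $\epsilon$ on $\Pd$. The inequality $\E_p\Rhat\ge R_p(f)$ holds for all $p\in[0,1]^n$.
\item[(b)] There is $c>0$ such that, for all sufficiently large $n$, some decision rule has the following property. If an estimator has overhead $\kappa$ at resolution $\epsilon\ge0$ on $\Vd$, then
\[
\kappa\;\ge\;\frac{c}{\epsilon+n^{-1/4}\log^{7/4}n}.
\]
\end{enumerate}
\end{theorem}

Thus, at resolution $\epsilon=n^{-a}$ for any fixed $a\ge1/4$, the optimal worst-case overhead is $n^{1/4}$ up to logarithms. At coarser resolutions, part (b) shows that the constant estimate $1/4$, whose overhead is $1/(4\epsilon)$, is already optimal up to logarithms.

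The guarantee in part (a) concerns the mean of the estimator. The next theorem shows that accuracy on the observed draw is out of reach in general. A distribution over $p$ induces a \emph{label law}, obtained by drawing $p$ and then $Y\sim P_p$.

\begin{theorem}\label{thm:impossible}
Fix $\delta\in(0,1/2)$ and let $c=1/160$. For all sufficiently large $n$, there are a decision rule $f$ and two distributions on $\Vd$ such that
\begin{itemize}
\item $R_p(f)\le\exp(-n^c)$ throughout the support of the first,
\item $R_p(f)\ge\frac14-n^{-c}$ throughout the support of the second, and
\item their label laws are within $n^{-c}$ in total variation.
\end{itemize}
Consequently, every real-valued estimator satisfies
\[
\max_{p\in\Vd}\E_p\bigl|\Rhat-R_p(f)\bigr|\;\ge\;\tfrac18-2n^{-c}.
\]
\end{theorem}

The constant guess $1/8$ always has error at most $1/8$. For this rule, the labels are therefore asymptotically of no help in the worst case.

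A decision rule is a special case of a probability prediction, so both lower bounds apply to regret as defined in~\cite{GNU}. The upper bound extends to probabilities in two ways.

\begin{corollary}\label{cor:prob}
Allow all predictions $f:\{0,1\}^n\to[0,1]$.
\begin{enumerate}
\item[(a)] Let $R^{(1)}_p(f)=\frac12\E_p|f(Y)-f(Y')|$, where $Y'$ is an independent draw. Theorem~\ref{thm:main} holds with $R^{(1)}_p$ in place of $R_p$, when Algorithm~\ref{alg} is applied to $\ind(f>U)$ for an independent uniform $U\in[0,1]$.
\item[(b)] For the variance $R_p$, the estimator $(f(Y)-f(Z))^2/s$, with $Z$ and $s$ as in Algorithm~\ref{alg}, has overhead $8\delta^{-1}\sqrt{n\log(3/\epsilon)}$ at resolution $\epsilon$ on $\Pd$.
\end{enumerate}
\end{corollary}

The estimator in part (b) is a jackknife of the kind studied in~\cite{PW}, and its conservativeness is known. For the variance of probabilities, our bounds leave a gap between $n^{1/4}$ and $n^{1/2}$.

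\paragraph{Example} The rules behind our lower bounds are built from random codes. A weaker form of the same obstruction already affects a simple ensemble. Split the examples into groups of equal size, let each group vote for its most frequent label, and follow the majority of the groups.

\begin{proposition}\label{prop:vote}
Let $k$ be odd, let $\zeta=2\sqrt{\delta(1-\delta)}$, and let $m=\lceil\zeta^{-k}\rceil$. Let $f$ be the vote of $2m-1$ groups of size $k$. There are two distributions over vectors $p\in\{\delta,\frac12,1-\delta\}^n$ that are constant on each group, with regret $O(k^{-1/2})$ throughout the support of the first and exactly $1/4$ throughout the support of the second. Their label laws are within $O(k^{-1/4})$ in total variation.
\end{proposition}

Here $k$ is of order $\log n$, and the labels follow a logistic model with one indicator feature per group. A correctly specified model of growing dimension therefore does not, by itself, make regret estimable.

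\section{Use Cases}\label{sec:use}

\paragraph{Abstention} A system that abstains on arbitrary decisions should leave settled decisions alone. We call an abstention rule \emph{proportionate} if
\[
P_p(\text{abstain})\le R_p(f)+1/n\qquad\text{for all }p\in\Pd .
\]
Its \emph{catch rate} is the infimum of $P_p(\text{abstain})$ over all $p\in\Pd$ with $R_p(f)\ge1/5$.

\paragraph{Data collection} Suppose that each individual is selected independently with probability $\rho\in[0,1]$, and that the abstention rule sees a second, independent label for everyone selected. The decision itself remains $f(Y)$. The case $\rho=0$ is a single draw.

\begin{theorem}\label{thm:relabel}
Fix $\delta\in(0,1/2)$. There are $c,C>0$ such that the following hold for all $n$ and $\rho$, with $\bar\rho=\max\{\rho,n^{-1/2}\}$.
\begin{enumerate}
\item[(a)] Every decision rule admits a proportionate abstention rule with catch rate at least $c\sqrt{\bar\rho}/\log^{5/4}(3/\bar\rho)$.
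\item[(b)] For some decision rule, every proportionate abstention rule has catch rate at most $C\sqrt{\bar\rho}\log^2(3/\bar\rho)$. This remains true if the abstention rule is told the exact value of $p_i$ for each selected individual.
\end{enumerate}
\end{theorem}

In the worst case, the first $\sqrt n$ randomly chosen repeat labels improve the catch rate by at most logarithmic factors. A constant catch rate requires relabeling a constant fraction of the dataset.

\section{Analysis of a Single Draw}\label{sec:proofs}

\subsection{Preliminaries}

Let $Y^{(s)}$ be obtained from $Y$ by redrawing each label from its true distribution, independently with probability $s$. Let $W_j(f)$ be the squared norm of the degree-$j$ part of $f$ in its orthogonal decomposition under $P_p$. Then~\cite[Chapter~8]{OD}
\begin{equation}\label{eq:spectral}
R_p(f)=\sum_{j\ge1}W_j(f),\qquad
H_s(f):=\tfrac12\E\bigl(f(Y)-f(Y^{(s)})\bigr)^2=\sum_{j\ge1}\bigl(1-(1-s)^j\bigr)W_j(f).
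\end{equation}

Let $\psi(x)=x\log(3/x)$, with $\psi(0)=0$. On $[0,1]$ this function is increasing, concave, and at least $x$. Since $x\log(u/x)\le u$, we have
\begin{equation}\label{eq:tangent}
\psi(x)\le x\log(3/u)+u\qquad\text{for all }u>0 .
\end{equation}
For an event $A$, Jensen's inequality gives $\E[X\mid A]\le\log(\E e^X/P(A))$. Hence
\begin{equation}\label{eq:jensen}
\E e^X\le3\quad\Longrightarrow\quad\E[X\ind_A]\le\psi(P(A)).
\end{equation}

\subsubsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $|y-z|$ for Hamming distance. For a binary vector $z$, let $P_z$ be the law of $z$ with each bit flipped independently with probability $\delta$. This identifies $\Vd$ with $\{0,1\}^n$. On a block of $k$ labels, $P_z(y)=\ell_{|y-z|}$, where $\ell_j=\delta^j(1-\delta)^{k-j}$. We set $\tau=\ell_{j+1}/\ell_j=\delta/(1-\delta)<1$.

\subsubsection{Proof sketch}

For the upper bound, overwriting a fraction $s\approx n^{-1/2}$ of the labels barely changes their distribution, so it rarely changes a settled decision. An arbitrary decision that depends diffusely on the labels changes with probability about $\sqrt s$ or more. The matching handles decisions that depend strongly on individual labels. The flag is therefore raised with probability between roughly $\sqrt s\,R_p(f)$ and $R_p(f)$.

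For the lower bound, we split the labels into $N$ blocks of size $k$. In a typical block, the hidden vector $z$ is a word from a random code whose rate is at the capacity of the label noise. About half of the time the block is \emph{legible}, meaning close to a codeword. Otherwise it looks exactly like a block whose hidden vector is uniform, and such a block is almost never legible. The observer thus cannot tell whether a block is illegible by chance or would be so on every draw.

The decision is $1$ when some set of $d$ blocks, from a long random list, is entirely illegible. It is a coin flip if we give uniform hidden vectors to all but one block of a listed set. When the last block is illegible, the data look as though the whole set were permanently illegible. When it is legible, the set is hidden among others that are one block short by chance. Sets that are one block short are $d$ times as common as entirely illegible sets, so this second explanation has regret only about $1/d$. The construction needs both $k$ and $N$ to be about $d^2$, which gives $d\approx n^{1/4}$.

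\subsection{Initial lemmas}

\begin{lemma}\label{lem:iso}
Let $f$ be a decision rule, and let $\cC$ contain an endpoint of every edge of its boundary graph. For all $p\in[0,1]^n$ and $s\in(0,1]$,
\[
R_p(f)\le\frac{2}{\sqrt s}\Bigl[\psi\bigl(P_p(\cC)\bigr)+\psi\bigl(H_s(f)\bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
Write $\Psi$ for the bracket. We first show that
\begin{equation}\label{eq:level1}
W_1(f)\le\Psi/\sqrt s .
\end{equation}
Let $v_i=p_i(1-p_i)$. Let $b_i\in[-1,1]$ be the expected change in $f$ when label $i$ is switched from $0$ to $1$. Then $\Cov(f(Y),Y_i)=v_ib_i$ and $W_1(f)=\sum_iv_ib_i^2\le1/4$. Split the indices according to whether they lie in $\mathcal L=\{i:|b_i|>\sqrt s\}$.

Fix all labels except $i$. If $f$ then depends on label $i$, one of the two completions lies in $\cC$. For either value $y_i$, we have $P(Y_i=y_i)\,|y_i-p_i|=v_i$. Averaging over the other labels gives $v_i|b_i|\le\E[\ind_{\cC}(Y)\,|Y_i-p_i|]$. Therefore
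\[
\sqrt s\sum_{i\in\mathcal L}v_ib_i^2\le\E[X\ind_{\cC}(Y)],\qquad X=\sum_{i\in\mathcal L}\sqrt s\,|b_i|\,|Y_i-p_i| .
\]
The terms of $X$ are independent and lie in $[0,1]$. Also $\E X=2\sum_{i\in\mathcal L}\sqrt s\,|b_i|v_i\le2W_1(f)\le1/2$. Since $e^x\le1+(e-1)x$ on $[0,1]$, we get $\E e^X\le e^{(e-1)/2}<3$. By~\eqref{eq:jensen}, the indices in $\mathcal L$ contribute at most $\psi(P_p(\cC))/\sqrt s$ to $W_1(f)$.

For the other indices, put
\[
X'=\frac1{\sqrt s}\sum_{i\notin\mathcal L}b_i\bigl(Y_i-Y_i^{(s)}\bigr),\qquad A=\bigl\{f(Y)=1,\ f(Y^{(s)})=0\bigr\}.
\]
The pair $(Y,Y^{(s)})$ is exchangeable, and exchanging it negates $X'$. Hence $P(A)=H_s(f)$ and
\[
\E[X'\ind_A]=\E[X'f(Y)]=\sqrt s\sum_{i\notin\mathcal L}v_ib_i^2 .
\]
The terms of $X'$ are independent and centered, lie in $[-1,1]$, and have total variance at most $2W_1(f)\le1/2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\E e^{X'}\le e^{1/2}<3$. By~\eqref{eq:jensen}, these indices contribute at most $\psi(H_s(f))/\sqrt s$. This proves~\eqref{eq:level1}.

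Now fix $t\in[s,1]$. Let $J$ contain each index independently with probability $t$. Let $g$ be the function of the labels in $J$ obtained by freezing the others at their random values. The corresponding slice of $\cC$ meets every boundary edge of $g$, and its expected probability is $P_p(\cC)$. Also $\E H_{s/t}(g)=H_s(f)$. Apply~\eqref{eq:level1} to $g$ with noise rate $s/t$, and use the concavity of $\psi$ to get
\[
\sum_{j\ge1}jt(1-t)^{j-1}W_j(f)=\E W_1(g)\le\sqrt{t/s}\;\Psi .
\]
The equality holds because a component of $f$ contributes to $\E W_1(g)$ exactly when one of its indices lies in $J$. Dividing by $t$ and integrating over $[s,1]$ gives
\[
\sum_{j\ge1}(1-s)^jW_j(f)\le\bigl(2/\sqrt s-2\bigr)\Psi .
\]
By~\eqref{eq:spectral}, the left side is $R_p(f)-H_s(f)$. The lemma follows since $H_s(f)\le\Psi$.
\end{proof}

\begin{lemma}\label{lem:contig}
Let $p\in\Pd$, and let $Z$ be as in Algorithm~\ref{alg}. Every $g:\{0,1\}^n\to[0,1]$ satisfies $\E g(Z)\le e\,\E g(Y)+\epsilon$.
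\end{lemma}

\begin{proof}
The law of $Z$ is $P_{p'}$, where $|p_i'-p_i|\le s/2$. Its likelihood ratio against $P_p$, evaluated at $Z$, is
\[
\prod_i(1+\xi_i)\le\exp\Bigl(\sum_i\xi_i\Bigr),\qquad\xi_i=\frac{(p_i'-p_i)(Z_i-p_i)}{p_i(1-p_i)} .
\]
Since $p_i(1-p_i)\ge\delta/2$, each $\xi_i$ has mean at most $s^2/(2\delta)$ and lies in an interval of length $s/\delta$. The sum has mean at most $\delta/(2\lambda)\le1/4$. By Hoeffding's inequality, it exceeds $1$ with probability at most $\exp(-9\lambda/8)\le\epsilon$. Outside this event, the likelihood ratio is at most $e$.
\end{proof}

The next lemma supplies the blocks for the lower bound. The set $I$ of revealed coordinates is needed only for Theorem~\ref{thm:relabel}.

\begin{lemma}\label{lem:block}
There is $C_1\ge1$ with the following property. For all sufficiently large $k$, with $\gamma=C_1(\log k)/\sqrt k$ and $h=\lceil\log k\rceil$, there are a distribution $\nu$ on $\{0,1\}^k$ and a set $G\subseteq\{0,1\}^k$ such that:
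\begin{enumerate}
\item[(a)] $|G|\le k^{-2}2^k$.
\item[(b)] $P_z(G)\ge\frac12-\gamma$ for every $z$ in the support of $\nu$.
\item[(c)] Let $Y\sim P_z$ and let $I\subseteq[k]$ have $|I|\le h$. Each value of $(Y,z_I)$ is at least half as likely when $z\sim\nu$ as when $z$ is uniform.
\item[(d)] $\E_{z\sim\nu}|P_z(G)-\frac12|\le3\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D\sim\Bin(k,\delta)$, and let $r$ be the largest integer with $P(D\ge r+h)\ge\frac12+k^{-1/2}$. Then $r/k\to\delta$. Since $\delta^\delta(1-\delta)^{1-\delta}>1/2$, we have $2^k\ell_r\ge1$ for large $k$. Draw
\[
M=\bigl\lceil k^3\delta^{-h}2^k\ell_r\bigr\rceil\le2k^3\delta^{-h}2^k\ell_r
\]
independent uniform codewords, and let $\nu$ be their empirical distribution.

We start with (c). Fix $I$ and a value $(y,u)$. Let $\alpha$ be the probability that $(Y,z_I)=(y,u)$ when $z$ is uniform, so that $\alpha\ge2^{-k}\delta^h$. Define
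\[
X(z)=\ell_r^{-1}P_z(y)\,\ind\bigl(z_I=u,\ |y-z|\ge r\bigr)\in[0,1].
\]
When $z$ is uniform, the distance between $y$ and $z$ outside $I$ has law $\Bin(k-|I|,\delta)$ conditionally on $(Y,z_I)=(y,u)$. It is at least $r$ with probability at least $P(D\ge r+h)$. Hence
\[
\E X\ge\ell_r^{-1}\alpha\bigl(\tfrac12+k^{-1/2}\bigr),\qquad M\,\E X\ge k^3/2 .
\]
By the multiplicative Chernoff bound, the average of $X$ over the codewords is below $(1-k^{-1/2})\E X$ with probability at most $e^{-k^2/4}$. There are at most $6^k$ triples $(y,I,u)$, so we can fix codewords for which this never happens. The probability of $(y,u)$ under $\nu$ is then at least
\[
(1-k^{-1/2})\bigl(\tfrac12+k^{-1/2}\bigr)\alpha\ge\alpha/2 .
\]

Let $g=O(\log k)$ be the least integer with $2k^3\delta^{-h}\tau^g\le k^{-2}$. Let $G$ be the union of the Hamming balls of radius $r-g$ about the codewords. Each point of such a ball has probability at least $\ell_{r-g}$ under its center, so $|G|\le M/\ell_{r-g}\le k^{-2}2^k$. This is (a). For a codeword $z$, the maximality of $r$ gives
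\[
P_z(G)\ge P(D\le r-g)\ge\tfrac12-k^{-1/2}-(g+h)\max_jP(D=j).
\]
The maximum is $O(k^{-1/2})$, which gives (b).

Finally, let $x=\frac12-P_z(G)$ with $z\sim\nu$. By (b), $x\le\gamma$. When $z$ is uniform, so is $Y$, and therefore (a) and (c) give $\E x\ge-k^{-2}/2$. Thus $\E|x|=2\E\max\{x,0\}-\E x\le3\gamma$.
\end{proof}

\subsection{A coin flip that looks like two settled decisions}

Let $d$ be a sufficiently large power of two, and let $L\ge\log d$ be an integer. Set
\begin{equation}\label{eq:params}
k=\bigl\lceil36C_1^2d^2\log^2d\bigr\rceil,\qquad N=16d^2L,\qquad\eta=20L/d .
\end{equation}
Since $\log k\le3\log d$, Lemma~\ref{lem:block} holds with $\gamma\le1/(2d)$. We use $Nk$ labels, divided into $N$ blocks of size $k$.

\begin{lemma}\label{lem:hard}
There are a decision rule $f$ and distributions $\pi_0,\pi_1,\pi_*,\pi_\dagger$ over $z\in\{0,1\}^{Nk}$ such that, with $q_z=P_z(f=1)$,
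\begin{equation}\label{eq:means}
\E_{\pi_0}q_z\le\eta,\qquad\E_{\pi_1}(1-q_z)\le\eta,\qquad\E_{\pi_*}\bigl|q_z-\tfrac12\bigr|\le\eta .
\end{equation}
Moreover, let $I$ be any set with at most $h$ labels in each block, and let $\mu_0,\mu_1,\mu_*,\mu_\dagger$ be the corresponding laws of $(Y,z_I)$. Then
\begin{gather}
\TV\bigl(\mu_*,\tfrac12(\mu_0+\mu_1)\bigr)\le\sqrt{2/L},\label{eq:tv}\\
\mu_*\le\tfrac12\mu_1+8\mu_0+\tfrac1d\mu_\dagger\quad\text{pointwise.}\label{eq:dom}
\end{gather}
\end{lemma}

\begin{proof}
\emph{The rule.} Arrange the blocks in $d$ columns of $w=16dL$ blocks each. Draw $m=L2^d/d$ independent \emph{terms} $S_1,\dots,S_m$. Each term consists of one uniformly random block from each column, chosen independently. Call a block \emph{legible} if its labels lie in $G$. Let $f=1$ exactly when some term has no legible block.

For a set $T$ of blocks, let $\pi_T$ draw the blocks of $z$ independently, uniformly for blocks in $T$ and from $\nu$ for the others. Define
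\[
\pi_0=\pi_\varnothing,\qquad
\pi_1=\frac1m\sum_{a=1}^m\pi_{S_a},\qquad
\pi_*=\frac1{md}\sum_{a=1}^m\sum_{j\in S_a}\pi_{S_a\setminus\{j\}} .
\]
We will bound three nonnegative quantities $\beta_1,\beta_2,\beta_3$ in expectation over the terms, and then fix the terms.

\emph{The decisions.} By parts (b) and (a) of Lemma~\ref{lem:block},
\[
\E_{\pi_0}q_z\le m\bigl(\tfrac12+\gamma\bigr)^d\le eL/d,\qquad\E_{\pi_1}(1-q_z)\le dk^{-2}\le1/d .
\]
Under $\pi_*$, let $(a,j)$ be the chosen pair. Let $\beta_1$ be the probability that a term with index other than $a$ has no legible block. In each column, such a term uses a block of $S_a$ with probability $1/w$. Therefore
\[
\E\beta_1\le m\bigl(\tfrac12+\gamma+\tfrac1w\bigr)^d\le\frac Ld\,e^{2d\gamma+2d/w}\le\frac{4L}d .
\]
If there is no such term and the $d-1$ uniform blocks are illegible, then $f=1$ exactly when block $j$ is illegible. Lemma~\ref{lem:block}(d) now gives
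\begin{equation}\label{eq:star}
\E_{\pi_*}\bigl|q_z-\tfrac12\bigr|\le3\gamma+dk^{-2}+\beta_1 .
\end{equation}

\emph{The observations.} Let $U_j$ be the law of the part of $(Y,z_I)$ in block $j$ when that block of $z$ is uniform. By Lemma~\ref{lem:block}(c), its law under $\nu$ is $\frac12U_j+\frac12V_j$ for some probability distribution $V_j$. For a set $B$ of blocks, let $K_B$ be the product of the $U_j$ for $j\in B$ and the $V_j$ for $j\notin B$. If $B$ is a uniformly random subset of $[N]$, then the law of the observation under $\pi_T$ is
\begin{equation}\label{eq:latent}
\mu_T=\E_B\bigl[2^{|T|}\,\ind(T\subseteq B)\,K_B\bigr].
\end{equation}
Let $X_0$ and $X_1$ count the terms with exactly zero and exactly one block outside $B$. Since $md=L2^d$, equation~\eqref{eq:latent} gives
\[
\mu_0=\E_B[K_B],\qquad\mu_1=\E_B\Bigl[\frac{dX_0}LK_B\Bigr],\qquad\mu_*=\E_B\Bigl[\frac{dX_0+X_1}{2L}K_B\Bigr].
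\]
In particular,
\begin{equation}\label{eq:split}
\mu_*=\frac12\mu_1+\frac12\E_B\Bigl[\frac{X_1}LK_B\Bigr].
\end{equation}

\emph{Total variation.} By~\eqref{eq:split}, the left side of~\eqref{eq:tv} is at most $\beta_2=\frac14\E_B|X_1/L-1|$. Average over both $B$ and the terms, so that $\E X_1=md2^{-d}=L$. Consider two terms and one column. The pair of indicators that their blocks lie in $B$ takes any given value with probability at most $\frac14(1+1/w)$. The columns are independent, so
\[
\E[X_1(X_1-1)]\le m^2d^24^{-d}(1+1/w)^d\le L^2e^{1/(16L)}\le L^2+L .
\]
Hence $\Var X_1\le2L$ and $\E\beta_2\le\frac14\sqrt{2/L}$.

\emph{Domination.} Let $t=16L$, so that $w=dt$. Every integer $x\ge0$ satisfies $x\le t+\binom xt$. For each choice of $t$ distinct term indices, and of one column to delete from each of those terms, form the union $T$ of the remaining blocks. Let $\mathcal T$ list these $\binom mtd^t$ sets with multiplicity. Then $\binom{X_1}t\le\sum_{T\in\mathcal T}\ind(T\subseteq B)$. Define
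\[
\beta_3=\sum_{T\in\mathcal T}2^{-|T|},\qquad\pi_\dagger=\frac1{\beta_3}\sum_{T\in\mathcal T}2^{-|T|}\pi_T .
\]
Equations~\eqref{eq:latent} and~\eqref{eq:split} give
\begin{equation}\label{eq:dom2}
\mu_*\le\tfrac12\mu_1+8\mu_0+\beta_3\,\mu_\dagger .
\end{equation}
To bound $\beta_3$, reveal the $(d-1)t$ blocks that make up one set $T$ in turn. In a given column, the $i$th block repeats an earlier one with conditional probability at most $(i-1)/w$. Each repeat contributes a factor of $2$ to $2^{(d-1)t-|T|}$. Thus
\[
\E2^{-|T|}\le2^{-(d-1)t}\prod_{i=1}^t\Bigl(1+\frac{i-1}w\Bigr)^d\le2^{-(d-1)t}e^{t/2},
\]
and so
\[
\E\beta_3\le\Bigl(\frac{emd}t\Bigr)^t2^{-(d-1)t}e^{t/2}=\Bigl(\frac{e^{3/2}}8\Bigr)^{16L}\le e^{-9L}\le d^{-9}.
\]

\emph{Fixing the terms.} None of $\beta_1,\beta_2,\beta_3$ depends on $I$. By Markov's inequality and a union bound, some choice of terms has
\[
\beta_1\le16L/d,\qquad\beta_2\le\sqrt{2/L},\qquad\beta_3\le4d^{-9}\le1/d .
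\]
Together with~\eqref{eq:star} and~\eqref{eq:dom2}, this proves the lemma.
\end{proof}

The regret at $z$ is $R_z=q_z(1-q_z)=\frac14-(q_z-\frac12)^2$. Hence~\eqref{eq:means} implies
\begin{equation}\label{eq:regrets}
\E_{\pi_0}R_z\le\eta,\qquad\E_{\pi_1}R_z\le\eta,\qquad\E_{\pi_*}R_z\ge\tfrac14-\tfrac\eta2 .
\end{equation}
Whenever more labels are available than a construction uses, the rule ignores the extra labels, and we set their hidden bits to $0$ under every distribution.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of part (a)]
Condition on the matching, and let $q=P(\Phi=1)$. By maximality, $\cC$ meets every edge of the boundary graph. Generate $Y^{(s)}$ and $Z$ by replacing the same random set of labels. Then $(Y,Z)$ and $(Y^{(s)},Z)$ have the same law, so the triangle inequality gives $H_s(f)\le P(f(Y)\ne f(Z))\le q$. Also $P_p(\cC)\le q$. For every $p\in[0,1]^n$, Lemma~\ref{lem:iso} and~\eqref{eq:tangent} yield
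\begin{equation}\label{eq:flaglow}
R_p(f)\le\frac4{\sqrt s}\,\psi(q)\le\frac4{\sqrt s}(\lambda q+\epsilon)=\E_p\Rhat .
\end{equation}

Now let $p\in\Pd$, and let $A$ be the less likely of the sets $\{f=0\}$ and $\{f=1\}$. Then $P_p(A)\le2R_p(f)$. Each matched edge has one endpoint in $A$, and that endpoint carries at least a fraction $\delta$ of the probability of the pair. Hence $P_p(\cC)\le P_p(A)/\delta$. If $f(Y)\ne f(Z)$, then $Y$ or $Z$ lies in $A$. By Lemma~\ref{lem:contig},
\begin{equation}\label{eq:flaghigh}
q\le\Bigl(\frac1\delta+1+e\Bigr)P_p(A)+\epsilon\le\frac6\delta R_p(f)+\epsilon .
\end{equation}
It follows that $\E_p\Rhat\le24\lambda\delta^{-1}s^{-1/2}(R_p(f)+\epsilon)$. Substituting $s=\delta/\sqrt{n\lambda}$ gives the stated overhead.
\end{proof}

\begin{proof}[Proof of part (b)]
Take $L=\lceil\log n\rceil$, and let $d$ be the largest power of two with $Nk\le n$ in~\eqref{eq:params}. Then $d=\Theta(n^{1/4}\log^{-3/4}n)$ and $\eta=\Theta(n^{-1/4}\log^{7/4}n)$. Use the rule of Lemma~\ref{lem:hard} with $I=\varnothing$. Since $\Rhat\ge0$, we may integrate it against~\eqref{eq:dom}. For large $n$, the definition of overhead and~\eqref{eq:regrets} give
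\begin{align*}
\frac15\le\E_{\pi_*}R_z\le\E_{\mu_*}\Rhat
&\le\frac12\E_{\mu_1}\Rhat+8\,\E_{\mu_0}\Rhat+\frac1d\E_{\mu_\dagger}\Rhat\\
&\le\kappa\Bigl[\frac{17}2(\eta+\epsilon)+\frac{1/4+\epsilon}d\Bigr]\le10\kappa(\eta+\epsilon).\qedhere
\end{align*}
\end{proof}

\paragraph{Final remarks on Theorem~\ref{thm:main}} Because~\eqref{eq:dom} holds pointwise, part (b) needs no bound on the size or the variance of the estimator. Nonnegativity cannot be dropped, by Remark~\ref{rem:unbiased}. We have not optimized the logarithms.

\subsection{Proof of Theorem~\ref{thm:impossible}}

\begin{proof}
Let $x$ be the largest power of two with $x\le n^{1/75}$. Apply Lemma~\ref{lem:hard} with $d=x^{15}$, $L=x^{10}$, and $I=\varnothing$, so that $\eta=20x^{-5}$. Let $F$ be the majority of $Q=x^4+1$ copies of the resulting rule on disjoint sets of labels. This uses $O(x^{74}\log^2x)$ labels, which is at most $n$ for large $n$.

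Let $\Pi_*$ draw every copy independently from $\pi_*$. To define $\Pi$, draw $\sigma\in\{0,1\}^Q$ uniformly, conditioned on $|\sum_i\sigma_i-Q/2|\ge x$. Then draw copy $i$ from $\pi_{\sigma_i}$, independently for each $i$. The conditioning excludes an event of probability $O(x/\sqrt Q)=O(1/x)$. By~\eqref{eq:tv}, the label laws of $\Pi$ and $\Pi_*$ are within
\[
Q\sqrt{2/L}+O(1/x)=O(1/x)
\]
in total variation.

Under $\Pi$, the decision $F$ differs from the majority of $\sigma$ only if at least $x$ copies disagree with their $\sigma_i$. Given $\sigma$, these events are independent, and each has probability at most $\eta$. Hence $\E_\Pi R_z(F)\le(Q\eta)^x\le e^{-2x}$ for large $x$. So $R_z(F)\le e^{-x}$ except with $\Pi$-probability $e^{-x}$.

Under $\Pi_*$, fix $z$ and couple the decisions of the copies with independent fair coins. This gives $\E_{\Pi_*}|P_z(F=1)-\frac12|\le Q\eta\le40/x$. So $R_z(F)\ge\frac14-1/x$ except with $\Pi_*$-probability $40/\sqrt x$.

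Condition each distribution on its good event. The label laws are then within $O(x^{-1/2})=O(n^{-1/150})$, and the three claims follow for large $n$.

For the last statement, clip $\Rhat$ to $[0,\frac14]$, which cannot increase its error. Its means under the two label laws differ by at most $n^{-c}/4$. The mean regrets differ by at least $\frac14-2n^{-c}$. The two average errors therefore sum to at least $\frac14-3n^{-c}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:prob}}

\begin{proof}
We have $R^{(1)}_p(f)=\int_0^1R_p(\ind(f>u))\,du$. The upper bound in (a) follows by integrating Theorem~\ref{thm:main}(a). The lower bound carries over because $R^{(1)}_p=R_p$ for decision rules.

For (b), condition on the set of overwritten labels, on the coins, and on the labels that were kept. Then $f(Z)$ is constant, and the expected conditional variance of $f(Y)$ is $H_s(f)$. By~\eqref{eq:spectral},
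\[
\E\bigl(f(Y)-f(Z)\bigr)^2\ge H_s(f)\ge sR_p(f).
\]
In the other direction, Lemma~\ref{lem:contig} with $g=(f-\E f(Y))^2$ gives
\[
\E\bigl(f(Y)-f(Z)\bigr)^2\le2R_p(f)+2\bigl(eR_p(f)+\epsilon\bigr)\le8\bigl(R_p(f)+\epsilon\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vote}}

\begin{proof}
Draw $\sigma\in\{0,1\}^{2m-1}$ uniformly among the vectors in which one value occurs exactly $m$ times. Call the groups with that value the \emph{winners}. The first distribution gives group $j$ the probability $1-\delta$ if $\sigma_j=1$ and $\delta$ otherwise. Write $P_\sigma$ for the resulting law of the labels. The second distribution also resets the probability of one uniformly random winner to $1/2$.

Under the second distribution, flipping all labels and exchanging the groups of probability $\delta$ with those of probability $1-\delta$ preserves the law of the labels. It also reverses the decision, so the regret is $1/4$.

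For the first distribution, use $\ell_i=(\zeta/2)^k\tau^{i-k/2}$ and $\binom ki\le2^k/\sqrt k$. A group votes against its $\sigma_j$ with probability $\sum_{i>k/2}\binom ki\ell_i=O(\zeta^k/\sqrt k)$. By a union bound, the regret is $O(m\zeta^k/\sqrt k)=O(k^{-1/2})$.

It remains to compare the label laws. Given the reset group $j$ and the other entries of $\sigma$, the bit $\sigma_j$ is fair. The second label law is therefore unchanged if we draw group $j$ uniformly among the vectors that vote for $\sigma_j$. Let $D_j$ count the labels of group $j$ that differ from $\sigma_j$. Given $\sigma$, the density of this modified law against $P_\sigma$ is the average over the winners of
\[
\Lambda_j=2^{1-k}\,\ind(D_j<k/2)/\ell_{D_j}.
\]
Under $P_\sigma$, these variables are independent with mean $1$, and
\[
\E\Lambda_j^2=4^{1-k}\sum_{i<k/2}\binom ki\ell_i^{-1}=O\bigl(\zeta^{-k}/\sqrt k\bigr).
\]
The total variation distance is thus at most $\frac12(\E\Lambda_j^2/m)^{1/2}=O(k^{-1/4})$.
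\end{proof}

\subsection{Proof of Theorem~\ref{thm:relabel}}

\begin{proof}[Proof of part (a)]
If $\rho\le n^{-1/2}$, use the flag of Algorithm~\ref{alg} with $\epsilon=1/n$, so that $s=\delta/\sqrt{n\log(3n)}$. Otherwise set $s=\rho$, and use the same flag with $Z$ formed by substituting the second labels. In that case $(Y,Z)$ has the law of $(Y,Y^{(s)})$, so $P(f(Y)\ne f(Z))=2H_s(f)\le2R_p(f)$.

In both cases, as in~\eqref{eq:flaglow} and~\eqref{eq:flaghigh}, the flag probability $q$ satisfies
\[
R_p(f)\le\frac{4\psi(q)}{\sqrt s},\qquad q\le\frac6\delta R_p(f)+\frac1n .
\]
Abstaining with probability $\delta/6$ when flagged is therefore proportionate. If $R_p(f)\ge1/5$, then $\psi(q)\ge2u$ for $u=\sqrt s/40$. By~\eqref{eq:tangent}, $q\ge u/\log(3/u)$, which gives the stated catch rate.
\end{proof}

\begin{proof}[Proof of part (b)]
If $\bar\rho$ is at least a constant, take $f(y)=y_1$ and choose $C$ large. So assume that $\bar\rho$ is sufficiently small. Let $d$ be the largest power of two with $k\le1/\bar\rho$ in~\eqref{eq:params}, and let $L=\lceil\log d\rceil$. Then $N\le k$, so $Nk\le\bar\rho^{-2}\le n$. Also $\eta=O(\sqrt{\bar\rho}\log^2(1/\bar\rho))$. Use the rule of Lemma~\ref{lem:hard}.

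Let $I$ be the selected set. Since $k\rho\le1$, the probability that some block contains more than $h$ selected labels is at most
\[
N\binom k{h+1}\rho^{h+1}\le\frac k{(h+1)!}\le\frac1d .
\]
For every other $I$, inequality~\eqref{eq:dom} applies. The observation $(Y,z_I)$ determines $p_i$ for each $i\in I$, and second labels can be simulated from it. By~\eqref{eq:regrets}, any proportionate rule therefore satisfies
\[
\E_{\pi_*}P_z(\text{abstain})\le\frac{17}2\Bigl(\eta+\frac1n\Bigr)+\frac2d=O(\eta).
\]
By~\eqref{eq:means} and Markov's inequality, $R_z\ge1/5$ with $\pi_*$-probability at least $1-\sqrt{20}\,\eta\ge1/2$. Some such $z$ has abstention probability $O(\eta)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With independent labels whose probabilities are bounded away from $0$ and $1$, the best nonnegative conservative estimator of the regret of a decision loses a factor of $n^{1/4}$ in the worst case, up to logarithms. Knowing the learner and computing without limit do not remove this loss. A general guarantee of accuracy for resampling estimates of regret must therefore assume more about the learner or about the label probabilities.

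Our lower bounds concern constructed rules, and they do not show that resampling fails for commonly used learners on typical data. Two questions remain open. The first is whether the exponent for the variance of a predicted probability is $1/4$, $1/2$, or something between. The second is how many repeat labels are needed when the individuals to relabel can be chosen after the first draw is seen.

\end{document}
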